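\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\En}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\ties}{\mathrm{Ties}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Follow-the-Perturbed-Leader without Smoothness:\\ A Sharp Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
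Empirical risk minimization (ERM) on past labels corrupted by Gaussian noise was recently shown to have sublinear regret for every VC class, provided that the covariates are smooth.
Classes of finite Littlestone dimension can be learned with no assumption on the covariates, and we ask whether ERM on noisy labels learns them too.
The answer is decided by the tail of the noise.
For classes of Littlestone dimension at most $L\ge2$ and symmetric, unimodal, integrable noise, the critical tail index is exactly $L/(L-1)$.
A smaller index gives sublinear regret against every adaptive adversary, and a larger index gives linear regret on a realizable sequence.
In particular, Gaussian noise fails already at $L=2$.
Any fixed law of tail index one gives a proper, parameter-free learner, with one ERM call per round, whose regret is sublinear on every online-learnable binary class and also on every VC class with smooth covariates.
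Tuning the tail to $L$ gives regret $\mathrm{poly}(L)\,T^{1-\Theta(1/L)}$, and no tail index gives a better exponent than $1-1/L$.
The proof shows that a hypothesis tied for the lead reveals the time of the tie through a few of its values, and that a Littlestone class can encode few times in this way.
\end{abstract}

\section{Introduction}

In statistical learning, one algorithm suffices: if a binary class can be learned at all, then ERM learns it \citep{vc71}.
In online learning, ERM fails even for two constant hypotheses, and the classical remedy is to perturb it \citep{hannan57,kv05}.
When the class $\cF\subseteq\{\pm1\}^{\cX}$ is available only through an ERM oracle and nothing is known about the covariates, the natural thing to perturb is the observed labels.
In round $t$, the learner draws fresh independent copies $\xi^{(t)}_1,\ldots,\xi^{(t)}_{t-1}$ of a random variable $\xi$ and plays
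\begin{equation}\label{eq:ftpl}
\hat f_t\in\argmax_{f\in\cF}\sum_{s<t}\bigl(Y_s+\xi_s^{(t)}\bigr)f(X_s).
\end{equation}
Its regret, which is twice its excess number of mistakes, is
\[
\reg_T=\max_{f\in\cF}\sum_{t=1}^TY_tf(X_t)-\sum_{t=1}^TY_t\hat f_t(X_t).
\]

\citet{vbrs26} studied this form of follow-the-perturbed-leader (FTPL) with standard Gaussian $\xi$.
They proved that its regret is $\widetilde O(d\sqrt{T/\sigma})$ when $\cF$ has VC dimension $d$ and the covariates are $\sigma$-smooth with respect to an unknown base measure.
The rule has no parameters, and it does not even use the order of the data.

Some assumption like smoothness is needed for general VC classes.
It is not needed for classes of finite Littlestone dimension, which are exactly the classes that can be learned on arbitrary sequences \citep{littlestone88,bps09}.
The standard learners for these classes, however, compute Littlestone dimensions or maintain large pools of experts.
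This suggests a question about~\eqref{eq:ftpl}.
\begin{center}
\emph{When the problem does not need smoothness, does the algorithm still need it?}
\end{center}

\paragraph{Main results.}
With Gaussian noise it does, and with sufficiently heavy-tailed noise it does not.
Suppose that $\P(|\xi|>u)=u^{-\alpha+o(1)}$.
Under mild conditions on the shape of the noise, we show that the worst-case expected regret of~\eqref{eq:ftpl} over classes of Littlestone dimension at most $L\ge2$ is
\begin{equation}\label{eq:threshold}
o(T)\quad\text{if }\alpha<\frac{L}{L-1},
\qquad\qquad
\Omega(T)\quad\text{if }\alpha>\frac{L}{L-1}.
\end{equation}
For $L=2$, the transition occurs where the variance becomes infinite.
As $L$ grows, it moves towards the Cauchy tail.
Thus~\eqref{eq:ftpl} learns \emph{every} online-learnable binary class exactly when $\alpha=1$.
Such noise also retains sublinear regret for all VC classes under smoothness.

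If a bound on $L$ is known, Pareto noise of index $1+\Theta(1/L)$ gives regret $\mathrm{poly}(L)\,T^{1-\Theta(1/L)}$.
For comparison, the proper agnostic ERM-based learner of \citet{assos23} makes $T^{L}$ calls per round, and the exponent in its regret bound can be as large as $1-2^{-\Theta(L)}$.

\paragraph{Technical overview.}
Call round $t$ a \emph{tie} if two hypotheses that nearly maximize the perturbed score disagree on $X_t$.
A standard argument bounds the regret in terms of the number of ties.
Under smoothness, the behavior of the learner on past covariates controls its behavior on the current one.
Without smoothness this transfer is unavailable, and we replace it by a counting argument.
We describe the argument here ignoring lower-order factors.

\textsc{Step 1: Old ties are broken by a wide margin.}
The noise accumulated over $n$ rounds has size $n^{1/\alpha}$.
We show that, $n$ rounds after a typical tie, the hypothesis on the losing side trails the leader by about this amount.

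\textsc{Step 2: A tied hypothesis reveals the time.}
To fall this far behind, the hypothesis must differ from the leader on a weighted fraction $n^{1/\alpha-1}$ of those $n$ rounds.
This can be detected by evaluating it at $n^{1-1/\alpha}$ points.
When the Littlestone dimension of the set of near-leaders is insensitive to the meaning of ``near'', all leaders in a window can be replaced by one reference function.
A binary search then recovers the time of the tie from about $T^{1-1/\alpha}$ adaptive evaluations of the hypothesis.

\textsc{Step 3: Counting.}
On a class of Littlestone dimension $L$, such a search has at most about $T^{L(1-1/\alpha)}$ outcomes.
This is $o(T)$ precisely when $\alpha<L/(L-1)$.

The lower bound reverses this reasoning.
It encodes time in the hypotheses by the Chinese remainder theorem, so that $L$ positive points determine a hypothesis.

\paragraph{Conventions and notation.}
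Logarithms are natural unless a base is shown, $[n]=\{1,\ldots,n\}$, and $z_+=\max\{z,0\}$.
The letters $C,c$ and the symbol $\lesssim$ involve universal constants only.
The constants $C',c'$ may also depend on $L$ and on the noise law and its parameters, but not on the class, the data or the horizon.
All constants may change from line to line.
Suprema over $\cF$ are assumed measurable.

\section{Preliminaries and Related Work}

\paragraph{Protocol and oracle.}
In round $t$, the adversary chooses $(X_t,Y_t)\in\cX\times\{\pm1\}$ knowing the history, but not the fresh noise $\xi^{(t)}$.
The rule~\eqref{eq:ftpl} is one call to a weighted ERM oracle, with weights $|Y_s+\xi_s^{(t)}|$ and labels $\sign(Y_s+\xi_s^{(t)})$.
Both our upper and our lower bounds hold however the oracle chooses among maximizers.
The covariates are \emph{$\sigma$-smooth} if the conditional law $p_t$ of $X_t$ given the history always satisfies $\mathrm dp_t/\mathrm d\mu\le1/\sigma$ for a fixed probability measure $\mu$.
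Only Theorem~\ref{thm:smooth} assumes this.

\paragraph{Complexity measures.}
The Littlestone dimension $\Ldim(V)$ of a class $V$ is the optimal deterministic mistake bound on sequences realizable by $V$, with $\Ldim(\emptyset)=-1$ \citep{littlestone88}.
It is monotone in $V$ and is at least the VC dimension.
We call $v\in\{\pm1\}$ a \emph{minority label} for $V\ne\emptyset$ at $x$ if
\[
\Ldim(\{f\in V:f(x)=v\})<\Ldim(V).
\]
At every $x$, at least one label is a minority label.
A minority label for $V$ is also one for every subclass of the same dimension.
A class of VC dimension at most $d$ has at most $(n+1)^d$ restrictions to $n$ points (the Sauer--Shelah lemma).
It also satisfies $\En\max_f\sum_{s\le n}\epsilon_sf(x_s)\lesssim\sqrt{dn}$ for independent uniform signs $\epsilon_s$ \citep{dudley78}.
The following counting argument is due to \citet{bps09}.

\begin{proposition}\label{prop:transcripts}
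Suppose a deterministic procedure adaptively evaluates $k$ unknown members of a class of Littlestone dimension at most $L$, each at fewer than $h$ points.
Then it has at most $h^{kL}$ possible outputs.
\end{proposition}
\begin{proof}
For each unknown function, let an optimal deterministic learner predict every answer before it is revealed.
The whole run can be reconstructed from the positions of the mistakes.
For each function, these positions form one of at most $h^L$ sets.
\end{proof}

\paragraph{Noise laws.}
We call $\xi$ \emph{admissible} if it has an even density that is nonincreasing on $(0,\infty)$, it is integrable, and it can flip a label, meaning that $\P(\xi>1)>0$.
All noise below is admissible.
We write
\[
\bar\omega=1+\En|\xi|,\qquad \tau(M)=\En(1+|\xi|-M)_+,
\]
so that $\tau(M)\to0$ as $M\to\infty$.
We call $\xi$ \emph{$(\alpha,\beta)$-heavy} if $\beta>0$ and $\P(|\xi|>u)\ge\beta u^{-\alpha}$ for all $u\ge1$.
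Necessarily $\beta\le1$, and integrability forces $\alpha>1$.
The \emph{tail index} of $\xi$ is $\lim_{u\to\infty}-\log\P(|\xi|>u)/\log u\in[1,\infty]$, when this limit exists.

\paragraph{Related work.}
The closest works analyze~\eqref{eq:ftpl} with Gaussian noise: \citet{vbrs26} for smooth covariates, building on \citet{bdgr22,brs24}, and \citet{bh26} for i.i.d.\ covariates.
The latter reduce regret to disagreement among near-leaders, and bound this disagreement on past covariates by symmetrization.
Our Lemmas~\ref{lem:regret} and~\ref{lem:past} adapt these two steps to general noise.
For finitely many actions, perturbations attached to past rounds were studied by \citet{dln13} and \citet{lt18}.
Heavy tails also appear in FTPL for bandits \citep{hit23}, where they serve a different purpose.

ERM-based learning of Littlestone classes was studied by \citet{assos23} and \citet{ks24}.
The proper agnostic learner of \citet{assos23} has regret $\widetilde O(T^{1-1/(2m+4)})$, where the threshold dimension $m$ can be exponential in $L$.
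For $\theta\in(0,1)$, \citet{ahr26} obtain regret $\widetilde O(2^{O(L)}T^{1-\theta/2})$ with $O(T^{1+\theta d})$ calls in total.
Their learner is improper, and their oracle is weaker than ours.
The lower bounds of \citet{hk16} and \citet{ahr25} show, in related oracle models, that a cost exponential in $L$ is unavoidable.
Consistently with this, our quantitative bound becomes nontrivial at $T=L^{O(L)}$.

Finally, the idea of locating a scale at which nested classes of near-optimal hypotheses have equal Littlestone dimension comes from private learning \citep{ggkm21}.

\section{Main Results}

Our main theorem makes~\eqref{eq:threshold} precise.

\begin{theorem}\label{thm:main}
Let $L\ge2$ and let $\xi$ be admissible.
\begin{enumerate}
\item[(i)] Suppose that $\xi$ is $(\alpha,\beta)$-heavy with $\alpha<L/(L-1)$.
There is $\gamma=\gamma(\alpha,L)>0$ such that, for every class with $\Ldim(\cF)\le L$, every adversary and every $T$, the learner~\eqref{eq:ftpl} satisfies
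\[
\En\reg_T\le C'T^{1-\gamma}+2T\tau(T^\gamma)=o(T).
\]
\item[(ii)] There is a class $\cF_L$ with $\Ldim(\cF_L)\le L$ and the following property.
If $\En|\xi|^p<\infty$ for some $p>L/(L-1)$, then there is a fixed infinite sequence, realizable by $\cF_L$, on which $\En\reg_T\ge c'T$ for all $T\ge2$.
\end{enumerate}
\end{theorem}

Part~(i) is proved in Section~\ref{sec:analysis} and Appendix~\ref{app:upper}, and part~(ii) in Appendix~\ref{app:lower}.
Part~(ii) shows that Gaussian FTPL has linear regret on $\cF_2$.
Increasing the variance does not help, even if the variance depends on the horizon (Appendix~\ref{app:scaled}).

A law of tail index one is $(\alpha,\beta)$-heavy for every $\alpha>1$ and a suitable $\beta$.
A law of larger index has a finite moment of some order $p>1$.
Since $L/(L-1)\to1$, we obtain a characterization.

\begin{corollary}\label{cor:universal}
Let $\xi$ be admissible and have a tail index.
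The learner~\eqref{eq:ftpl} has sublinear worst-case expected regret on every class of finite Littlestone dimension if and only if the tail index equals one.
\end{corollary}

One example is the symmetric law with
\begin{equation}\label{eq:universal-law}
\P(|\xi|>u)=\frac1{(1+u)\log^2(e+u)},\qquad u\ge0.
\end{equation}
With this law, the learner knows neither $L$ nor $T$.
Knowledge of $L$ gives a polynomial rate.

\begin{theorem}\label{thm:rate}
Let $L\ge2$ and $\eta=1/(200L)$.
\begin{enumerate}
\item[(i)] Let $\xi$ be symmetric with $\P(|\xi|>u)=(1+u)^{-1-\eta}$.
For every class with $\Ldim(\cF)\le L$, every adversary and every $T$,
\[
\En\reg_T\lesssim L^{5/2}\log^2(2T)\,T^{1-1/(800L)}.
\]
\item[(ii)] For every admissible law that has a tail index, the worst-case expected regret of~\eqref{eq:ftpl} over classes with $\Ldim(\cF)\le L$ is at least $T^{1-1/L-o(1)}$.
\end{enumerate}
\end{theorem}

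The two parts are proved in Appendices~\ref{app:parameters} and~\ref{app:price}.
Lastly, heavy tails preserve learnability in the smoothed setting.

\begin{theorem}\label{thm:smooth}
Let $\xi$ be admissible with tail index one.
If $\cF$ has VC dimension $d<\infty$ and the covariates are $\sigma$-smooth, then $\En\reg_T=o(T)$, at a rate that depends only on $\xi$, $d$ and $\sigma$.
\end{theorem}

The proof, in Appendix~\ref{app:smooth}, shows that on most short windows of smooth data the near-leaders have Littlestone dimension at most $4d$.

\section{Analysis Techniques}\label{sec:analysis}

Throughout this section, fix a sequence $(x_t,y_t)_{t\le T}$ and draw one sequence $\xi_1,\ldots,\xi_T$ of independent copies of $\xi$.
Put $W_s=y_s+\xi_s$ and $\omega_s=1+|\xi_s|\ge|W_s|$.
We allow deterministic initial scores $S_1\colon\cF\to\mathbb R$ taking finitely many values. They are zero except in Appendix~\ref{app:smooth}.
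Define
\[
S_t(f)=S_1(f)+\sum_{s<t}W_sf(x_s),\qquad
\Phi_t=\max_{f\in\cF}S_t(f),\qquad
\Delta_t(f)=\tfrac12\bigl(\Phi_t-S_t(f)\bigr).
\]
The near-leaders at radius $r$ are $V_t(r)=\{f:\Delta_t(f)\le r\}$.
For $t\le t'$, we have
\begin{equation}\label{eq:drift}
|\Delta_{t'}(f)-\Delta_t(f)|\le\sum_{t\le s<t'}\omega_s.
\end{equation}
Let $\gap_t(x)$ be the least $r\ge0$ for which $V_t(r)$ takes both values at $x$, or $\infty$ if there is none.
We will bound
\[
\ties_T(M)=\bigl|\{t\le T:\gap_t(x_t)\le M\}\bigr|.
\]

\subsection{Reduction to ties, and gaps on the past}

\begin{lemma}\label{lem:regret}
For every adversary and every $M\ge0$,
\[
\En\reg_T\le2\bar\omega\,\En\ties_T(M)+2T\tau(M).
\]
Here the ties are computed on the realized data, with $S_1=0$ and with noise $\xi_1,\ldots,\xi_T$ drawn independently of the interaction.
\end{lemma}

On past covariates, small gaps are rare for any VC class.
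We need a weighted version of this statement, which also rules out small gaps at the few rounds that carry very large noise.

\begin{lemma}\label{lem:past}
Let $\cF$ have VC dimension at most $d$, and let $\xi$ be $(\alpha,\beta)$-heavy with $\alpha\le2$.
For every $t$, every $I\subseteq[t-1]$ with $|I|\le n$, and every $r\ge1$,
\[
\En\sum_{s\in I}\omega_s\ind\{\gap_t(x_s)\le r\}\lesssim\bar\omega\sqrt{dnr^\alpha/\beta}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Reading the time from a hypothesis}

For the rest of this section, assume that $\Ldim(\cF)\le L$ and that $\xi$ is $(\alpha,\beta)$-heavy with $1<\alpha<2$.
Given a parameter $K\ge2$, set
\[
A=\bar\omega\sqrt{L/\beta},\qquad
a=\frac{2-\alpha}{\alpha^2},\qquad
r_n=\frac{n^a}{K^{10}},\qquad
m_n=\bigl\lceil CLK^5n^{1-1/\alpha}\log n\bigr\rceil.
\]
Note that $0<a\le1/\alpha<1$.
Round $t$ is \emph{steady at scale $n$} if
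\[
\Ldim V_t(r_n)=\Ldim V_t(Kn).
\]
The next lemma extracts one binary digit of the time of a steady tie.

\begin{lemma}\label{lem:bit}
Let $I\subseteq[T]$ be an interval of even length $n$ with $r_n\ge1$.
There are a set $B_I\subseteq I$ and a test $b_I\colon\cF\to\{\mathsf{early},\mathsf{late}\}$, both determined by the noise, with the following properties.
We have $\En|B_I|\lesssim An/K$, and the test evaluates its argument at no more than $m_n$ points.
Moreover, for every $t\in I\setminus B_I$ that is steady at scale $n$ and every $f\in V_t(r_n)$:
\begin{enumerate}
\item[(i)] if $t$ lies in the second half of $I$, then $b_I(f)=\mathsf{late}$;
\item[(ii)] if $t$ lies in the first half of $I$ and $f(x_t)$ is a minority label for $V_t(Kn)$ at $x_t$, then $b_I(f)=\mathsf{early}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_0$ be the first half of $I$, and write $r=r_n$ and $R=n^{1/\alpha}/K^4$.
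The definitions give $n\ge K$ and
\begin{equation}\label{eq:radii}
1\le r\le R/4\le n,\qquad \sqrt{nr^\alpha}\le R/K,\qquad \sqrt{nR^\alpha}\le n/K^2.
\end{equation}
If $\sum_{s\in I}\omega_s>Kn/2$, let $B_I=I$ and use a constant test.
This has probability at most $2\bar\omega/K$.
We now define $B_I$ and $b_I$ in the remaining case.

\emph{A reference function.}
Let $V=\bigcup_{t\in I}V_t(r)$.
By~\eqref{eq:drift}, $V_t(r)\subseteq V\subseteq V_t(Kn)$ for every $t\in I$.
For steady $t$, these three classes therefore have the same Littlestone dimension.
Choose $g\colon\cX\to\{\pm1\}$ so that $-g(x)$ is a minority label for $V$ at every $x$.
If $t\in I$ is steady and $V_t(r)$ takes only one value at $x$, then that value is not a minority label for $V$, so it equals $g(x)$.
Hence
\begin{equation}\label{eq:reference}
t\in I\text{ steady},\quad f\in V_t(r),\quad f(x)\ne g(x)
\quad\Longrightarrow\quad \gap_t(x)\le r.
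\end{equation}

\emph{The exceptional set.}
Put $D_t(u)=\sum_{s\in I,\,s<t}\omega_s\ind\{\gap_t(x_s)\le u\}$.
Call $t\in I$ \emph{clean} if $D_t(r)\le R/4$ and $D_t(R)\le n/K$.
By Lemma~\ref{lem:past}, \eqref{eq:radii} and Markov's inequality, the unconditional probability that a given round is not clean is $O(A/K)$.

Let $t'$ be the last round of $I_0$ that is both steady and clean, if there is one.
Let $B_I$ consist of the rounds that are not clean, the round $t'$, and the rounds $t<t'$ of $I$ with $\gap_{t'}(x_t)\le R$.
Since $\omega_s\ge1$, the last group has at most $D_{t'}(R)\le n/K$ members.
Altogether, $\En|B_I|\lesssim An/K$.

\emph{Separating the two cases.}
Define
\[
e(f)=\sum_{s\in I_0}\omega_s\ind\{f(x_s)\ne g(x_s)\}.
\]
In case~(i), \eqref{eq:reference} gives $e(f)\le D_t(r)\le R/4$.

In case~(ii), $t$ is a steady and clean round of $I_0$ outside $B_I$.
So $t'$ exists, $t<t'$, and $\gap_{t'}(x_t)>R$.
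Thus $V_{t'}(R)$ takes only one value at $x_t$.
Its subclass $V_{t'}(r)$ has the same dimension as $V$, so this value is not a minority label for $V$.
On the other hand, $f(x_t)$ is a minority label for $V_t(Kn)$, and hence for $V$.
It follows that $f\notin V_{t'}(R)$.
Take $f'\in V_{t'}(0)$ and apply~\eqref{eq:reference} at time $t'$ to obtain
\[
R<\tfrac12\bigl(S_{t'}(f')-S_{t'}(f)\bigr)
\le\Delta_t(f)+\sum_{t\le s<t'}\omega_s\ind\{f(x_s)\ne f'(x_s)\}
\le r+e(f)+D_{t'}(r).
\]
Therefore $e(f)>R/2$.

\emph{The test.}
Let $\Omega=\sum_{s\in I_0}\omega_s\le Kn/2$.
Draw $m_n$ independent indices from $I_0$ with probabilities $\omega_s/\Omega$.
Output $\mathsf{early}$ if $f$ and $g$ differ at more than $3m_nR/(8\Omega)$ of the sampled covariates, and $\mathsf{late}$ otherwise.
The count is binomial with mean $m_ne(f)/\Omega$.
By Chernoff's bound, a fixed $f$ with $e(f)\le R/4$ or $e(f)>R/2$ receives the wrong output with probability at most $\exp(-cm_nR/\Omega)<n^{-L}$.
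There are at most $(n/2+1)^L\le n^L$ restrictions of $\cF$ to $I_0$.
So some sample is correct for all such $f$, and we fix one.
\end{proof}

\subsection{Counting ties}

We now combine these tests into a binary search.

\begin{lemma}\label{lem:count}
Let $j_0<j_1$ be integers, and put $J=j_1-j_0$, $N=2^{j_1}$ and $h=Jm_N+1$.
Suppose that $N$ divides $T$ and that $1\le M\le r_{2^{j_0}}$.
Consider the $J$ scales $2^j$ with $j_0<j\le j_1$.
There is a random set $B\subseteq[T]$ with $\En|B|\lesssim AJT/K$ such that, among the rounds $t\notin B$ with $\gap_t(x_t)\le M$:
\begin{enumerate}
\item[(i)] at most $T2^{-J}h^L$ are steady at all $J$ scales;
\item[(ii)] at most $Te^{-J/8}h^{2L}$ are steady at $3J/4$ or more of the scales.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the union of the sets $B_I$ over all dyadic intervals $I\subseteq[T]$ of these $J$ lengths.
Fix the noise, and hence all the tests.
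It suffices to prove the two bounds inside one dyadic interval of length $N$, with $N$ in place of $T$.

(i) Given $f\in\cF$, start from this interval and repeatedly pass from $I$ to its first half if $b_I(f)=\mathsf{early}$, and to its second half otherwise.
After $J$ steps and fewer than $h$ evaluations, output an interval of length $N2^{-J}$.
By Proposition~\ref{prop:transcripts}, at most $h^L$ intervals can be output.

Let $t$ be a round counted in~(i).
The ranges $[r_n,Kn]$ of consecutive scales overlap, so $\Ldim V_t(\cdot)$ is constant on their union.
Take a minority label $v$ for $V_t(KN)$ at $x_t$.
It is then a minority label for $V_t(Kn)$ at every one of the scales.
Since $\gap_t(x_t)\le M$, some $f\in V_t(M)$ has $f(x_t)=v$.
By Lemma~\ref{lem:bit}, the search on $f$ outputs the interval containing $t$.

(ii) Given two functions, consider the rule that passes to the first half of $I$ exactly when $b_I$ outputs $\mathsf{early}$ on at least one of them.
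For a set $E$ of scales, consider the search that follows this rule outside $E$ and does the opposite at scales in $E$.
For each $E$, at most $h^{2L}$ intervals can be output.

Let $t$ be a round counted in~(ii), and take two members of $V_t(M)$ that disagree at $x_t$.
At every scale one of them has a minority label, so by Lemma~\ref{lem:bit} the rule selects the half containing $t$ at every steady scale.
Thus $t$ is found by the search for some $E$ with $|E|\le J/4$.
By Hoeffding's inequality, there are at most $2^Je^{-J/8}$ such sets.
\end{proof}

The function $r\mapsto\Ldim V_t(r)$ is nondecreasing with values in $\{0,\ldots,L\}$, so it jumps at most $L$ times.
This can be used in two ways.
Among $L+1$ well-separated ranges of scales, one contains no jump, and part~(i) then gives the sharp threshold.
If $\alpha-1$ is a small multiple of $1/L$, the jumps spoil only a small fraction of a single range, and part~(ii) gives a better rate.
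Appendix~\ref{app:parameters} chooses the parameters and proves the following.

\begin{proposition}\label{prop:ties}
Let $L\ge2$, let $\Ldim(\cF)\le L$, and let $\xi$ be $(\alpha,\beta)$-heavy.
The following hold for every sequence and all initial scores.
\begin{enumerate}
\item[(i)] If $\alpha<L/(L-1)$, then $\En\ties_T(T^\gamma)\le C'T^{1-\gamma}$ for some $\gamma=\gamma(\alpha,L)>0$.
\item[(ii)] If $\alpha=1+\eta$ with $\eta=1/(200L)$, then $\En\ties_T(T^{1/4})\lesssim(A+L)\log^2(2T)\,T^{1-\eta}$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main}(i) follows from Proposition~\ref{prop:ties}(i) and Lemma~\ref{lem:regret}.

\section{Conclusion and Discussion}

On Littlestone classes, the reliance of~\eqref{eq:ftpl} on smoothness comes from the light tail of the Gaussian.
With the law~\eqref{eq:universal-law}, the same rule learns every online-learnable binary class.
This generality costs speed.
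Appendix~\ref{app:price} shows that every law of tail index one has regret $T^{1-o(1)}$ even for two constant hypotheses.
To keep the rate of \citet{vbrs26} on smooth data as well, one can combine the Gaussian and heavy-tailed learners by two-expert exponential weights, at the cost of a second oracle call per round.

Three points remain open.
We do not determine what happens at tail index exactly $L/(L-1)$.
The exponents in Theorem~\ref{thm:rate} match only up to the constant in front of $1/L$.
Finally, unimodality is used in Lemma~\ref{lem:past}, and we do not know whether the threshold depends on it.

\section*{Statement on the use of AI}
The results and text of this manuscript were produced by an AI system.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Reduction to ties}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
For a fixed sequence, let $f_t$ be a member of $V_t(0)$ that minimizes $y_tf(x_t)$, and put $\psi_t=\En_\xi[y_tf_t(x_t)]$.
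This number depends only on the first $t$ examples.
The learner's noise in round $t$ is independent of those examples.
Hence $\En[Y_t\hat f_t(X_t)]\ge\En\psi_t$, where $\psi_t$ is evaluated on the realized data.

It remains to bound $\max_f\sum_ty_tf(x_t)-\sum_t\psi_t$ for a fixed sequence.
The best score at time $t$ among hypotheses that disagree with $f_t$ at $x_t$ is $\Phi_t-2\gap_t(x_t)$.
Therefore
\[
\Phi_{t+1}-\Phi_t-W_tf_t(x_t)
=2\bigl(-W_tf_t(x_t)-\gap_t(x_t)\bigr)_+
\le2\omega_t\ind\{\gap_t(x_t)\le M\}+2(\omega_t-M)_+.
\]
The variable $\xi_t$ is centered and independent of $(f_t(x_t),\gap_t(x_t))$.
Taking expectations, summing, and using $\Phi_1=0$ gives
\[
\En_\xi\Phi_{T+1}-\sum_{t\le T}\psi_t\le2\bar\omega\,\En_\xi\ties_T(M)+2T\tau(M).
\]
Finally, $\En_\xi\Phi_{T+1}\ge\max_f\sum_ty_tf(x_t)$ by Jensen's inequality.
\end{proof}

\subsection{Gaps on the past}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
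Discard the indices $s$ for which $\cF$ takes only one value at $x_s$, as they contribute nothing.
For the others, define $\theta_s$ by
\[
\xi_s+\theta_s=\frac12\Bigl(\max_{f:f(x_s)=1}S_t(f)-\max_{f:f(x_s)=-1}S_t(f)\Bigr).
\]
Then $\theta_s$ is a function of the noise in rounds other than $s$, and $\gap_t(x_s)=|\xi_s+\theta_s|$.
Almost surely, every $f\in V_t(0)$ satisfies $f(x_s)=\sign(\xi_s+\theta_s)$ for all $s\in I$.

Fix $u\ge1$, and let $q=\P(|\xi|>u)$ and $\zeta_s=\sign(\xi_s)\ind\{|\xi_s|>u\}$.
By symmetry,
\[
\En\bigl[\zeta_s\sign(\xi_s+\theta_s)\mid\theta_s\bigr]
=\P\bigl(|\xi_s|>\max\{u,|\theta_s|\}\mid\theta_s\bigr)
\ge q\,\ind\{|\theta_s|\le u\}.
\]
Given the magnitudes of the noise, the nonzero $\zeta_s$ are independent uniform signs. Their expected number in $I$ is at most $nq$.
The Rademacher bound for VC classes and Jensen's inequality give
\[
q\sum_{s\in I}\P(|\theta_s|\le u)\le\En\max_{f\in\cF}\sum_{s\in I}\zeta_sf(x_s)\lesssim\sqrt{dnq}.
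\]
Since $q\ge\beta u^{-\alpha}$, we conclude that
\begin{equation}\label{eq:theta}
\sum_{s\in I}\P(|\theta_s|\le u)\lesssim\sqrt{dnu^\alpha/\beta}\qquad\text{for all }u\ge1.
\end{equation}

By Khinchine's representation of unimodal laws \citep[Section~V.9]{feller71}, we may write $\xi_s=U_sZ_s$.
Here all factors are independent, $U_s$ is uniform on $[-1,1]$, and the $Z_s$ are copies of a variable $Z>0$ with $\En Z=2\En|\xi|$.
Then $\omega_s\le1+Z_s$ and
\[
\P\bigl(|\xi_s+\theta_s|\le r\mid Z_s,\theta_s\bigr)\le\min\{1,r/Z_s\}\,\ind\{|\theta_s|\le Z_s+r\}.
\]
As $Z_s$ is independent of $\theta_s$, inequality~\eqref{eq:theta} yields
\[
\En\sum_{s\in I}\omega_s\ind\{\gap_t(x_s)\le r\}
\lesssim\sqrt{dn/\beta}\;\En\bigl[(1+Z)\min\{1,r/Z\}(Z+r)^{\alpha/2}\bigr].
\]
For $\alpha\le2$, we have $\min\{1,r/Z\}(Z+r)^{\alpha/2}\le(2r)^{\alpha/2}$.
Together with $\En(1+Z)\le2\bar\omega$, this proves the lemma.
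\end{proof}

\subsection{Choice of parameters}\label{app:parameters}

Appending arbitrary examples or increasing $M$ can only increase the number of ties.
We use this to arrange the divisibility required by Lemma~\ref{lem:count}.

\begin{proof}[Proof of Proposition~\ref{prop:ties}(i)]
Since $L\ge2$, we have $\alpha<2$.
The hypothesis on $\alpha$ says that $\lambda:=1-L(1-1/\alpha)$ is positive.
Set
\[
Q=\lceil\max\{2/\lambda,2/a\}\rceil,\qquad
k=\lceil Q^{-2L-1}\log_2T\rceil,\qquad
K=2^{ak/(20L)},\qquad M=2^{ak/2}.
\]
We may assume that $T$ is large enough that $K\ge2$.
Extend the sequence to length $T'=2^{kQ^{2L+1}}\le C'T$.

For each $i\in\{0,\ldots,L\}$, apply Lemma~\ref{lem:count} with $j_0=kQ^{2i}$ and $j_1=Qj_0$.
This is allowed because $r_{2^{j_0}}\ge2^{ak}K^{-10}\ge M$.
The $i$th application involves only radii in the interval $[r_{2^{j_0}},K2^{j_1}]$.
The next such interval begins at
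\[
r_{2^{Qj_1}}\ge2^{2j_1}K^{-10}\ge K2^{j_1},
\]
where we used $aQ\ge2$ and $K^{11}\le2^k$.
The $L+1$ intervals thus have disjoint interiors.
For every $t$, the function $\Ldim V_t(\cdot)$ is constant on at least one of them.
In that application, $t$ is steady at all scales.

In each application, $h\le CLj_1^2K^5\,2^{(1-1/\alpha)j_1}$.
Using $\lambda j_1\ge2j_0$, $j_0\ge k$ and $K^{5L}\le2^{k/4}$, we get
\[
2^{-J}h^L\le(CLj_1^2)^LK^{5L}\,2^{j_0-\lambda j_1}\le(CLj_1^2)^L\,2^{-3k/4}.
\]
Adding the exceptional sets and the bounds from Lemma~\ref{lem:count}(i) gives
\[
\En\ties_{T'}(M)\le(L+1)T'\Bigl[\frac{CA\log T'}{K}+(CL\log^2T')^L\,2^{-3k/4}\Bigr].
\]
Let $\gamma=a/(40LQ^{2L+1})$.
Each of $M$, $K$ and $2^{3k/4}$ is at least $T^{2\gamma}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}(ii)]
Extend the sequence to length $N=2^{j_1}$, where $j_1$ is even and $T\le N<4T$.
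Take $j_0=J=j_1/2$, $K=N^\eta$ and $M=N^{1/4}$.
We may assume that $K\ge CL\log^2(2N)$ for a large constant $C$, since otherwise the claim follows from $\ties_T\le T$.

We have $a=(1-\eta)/(1+\eta)^2\ge1-3\eta$, so $r_n\ge n/K^{13}$ for all $n\le N$.
In particular, $r_{2^{j_0}}\ge N^{1/2-13\eta}\ge M$, and Lemma~\ref{lem:count} applies.

If $t$ is not steady at scale $n$, then $[n/K^{13},Kn]$ contains one of the at most $L$ jump points of $\Ldim V_t(\cdot)$.
A given point lies in this interval for at most $1+14\log_2K\le15\eta j_1$ dyadic values of $n$.
So every round is steady at all but at most $15L\eta j_1\le J/4$ of the scales.

Since $1-1/\alpha\le\eta$, we have $h\lesssim LK^6\log^2N$, and our assumption on $K$ gives $h\le K^7$.
Also, $e^{-J/8}\le N^{-1/12}$.
Hence
\[
e^{-J/8}h^{2L}\le N^{-1/12+14/200}\le N^{-\eta}.
\]
Lemma~\ref{lem:count}(ii) now gives $\En\ties_N(M)\lesssim AN^{1-\eta}\log N$.
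\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
The law is admissible and $(1+\eta,1/4)$-heavy.
It has $\bar\omega=1+1/\eta$ and $\tau(M)=M^{-\eta}/\eta$ for $M\ge1$, so $A\lesssim L^{3/2}$.
Lemma~\ref{lem:regret} and Proposition~\ref{prop:ties}(ii) give
\[
\En\reg_T\lesssim L^{5/2}\log^2(2T)\,T^{1-\eta}+LT^{1-\eta/4}.\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Linear regret above the threshold}

The adversary repeatedly lets a new hypothesis take the lead by chance, and then makes it err.
For this to continue, the used hypotheses must be kept behind.
The adversary can afford to do so because a single example penalizes many of them at once.
The class is a multiscale version of the Chinese remainder code \citep{grs00}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{The class.}
By the prime number theorem, $[2^{j/L},2^{(j+1)/L})$ contains a prime for all large $j$.
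Shifting the index gives distinct primes $q_0,q_1,\ldots$, depending only on $L$, with $2^{j/L}\le q_j\le C'2^{j/L}$.
The domain consists of the integer triples $(j,b,z)$ with $j,b\ge0$ and $0\le z<q_j$.
We say that this point has level $j$ and block $\{i:\lfloor i/2^j\rfloor=b\}$.
For $i\ge0$, let $f_i$ equal $+1$ exactly on the points
\[
x(i,j)=\bigl(j,\ \lfloor i/2^j\rfloor,\ i\bmod q_j\bigr),\qquad j\ge0.
\]
Let $\cF_L$ consist of all the $f_i$ and the constant $f_\star\equiv-1$.

Suppose that $f_i$ and $f_{i'}$ share $L$ positive points, and let $j$ be the lowest of their levels.
Then $|i-i'|<2^j$, while $i-i'$ is divisible by $L$ distinct primes, each at least $2^{j/L}$.
Hence $i=i'$.
Consider a learner that predicts $+1$ only at points already seen to be positive.
After $L$ mistakes it has identified the target, and it need not err again.
Thus $\Ldim(\cF_L)\le L$.

\emph{The sequence.}
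Choose $\rho$ with $1/p<\rho<1-1/L$.
Let $k_j=H\lceil2^{\rho j}\rceil$ for a positive integer $H$ to be fixed below.
All labels are $-1$, so $f_\star$ makes no mistakes.
The covariates come in stages $i=0,1,2,\ldots$.
Stage $i$ first shows $x(i,0)$ twice.
Then, for every $j\ge0$ such that $2^j$ divides $i+1$, it shows each of the $q_j$ points $(j,\lfloor i/2^j\rfloor,z)$ exactly $k_j$ times.
Since $1/L+\rho<1$, the first $n$ stages take at most
\begin{equation}\label{eq:length}
2n+n\sum_{j\ge0}2^{-j}q_jk_j\le C'Hn
\end{equation}
rounds.

\emph{The scores.}
Consider the second round of stage $i$ and the noise drawn in that round.
Define the \emph{excess} of $f$ as the sum of $\xi_s-1$ over past rounds $s$ with $f(x_s)=1$.
The rule~\eqref{eq:ftpl} maximizes the excess.
For $f_\star$, and for $f_{i'}$ with $i'>i$, the excess is zero.
The excess of $f_i$ is the single term from the first round of the stage.

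For each $j$ with $2^j\le i$, let $P_j$ be the set of points of level at most $j$ whose block is contained in $\{i':\lfloor i'/2^j\rfloor=\lfloor i/2^j\rfloor-1\}$.
It contains $2^{j-l}q_l$ points of level $l$.
Each of these was shown between $k_l$ and $3k_l$ times, all before stage $i$.
Let $\mathcal E$ be the event that, for every such $j$ and every point of $P_j$, the total noise on the rounds showing that point is at most $k_j/(j+2)$.

Take $i'<i$, and let $j$ be the largest level with $\lfloor i'/2^j\rfloor<\lfloor i/2^j\rfloor$.
These two integers then differ by one.
The positive points of $f_{i'}$ shown so far are exactly $x(i',0),\ldots,x(i',j)$, and they all lie in $P_j$.
On $\mathcal E$, the excess of $f_{i'}$ is therefore at most $(j+1)k_j/(j+2)-k_j<0$.

\emph{The probability of $\mathcal E$.}
Let $\bar p=\max\{1,p/2\}<p$.
The Marcinkiewicz--Zygmund inequality gives $\En|\xi_1+\cdots+\xi_k|^p\le C'k^{\bar p}$.
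By Markov's inequality and a union bound,
\[
\P(\mathcal E^c)\le C'H^{\bar p-p}\sum_{j\ge0}(j+2)^p\sum_{l=0}^j2^{\,j(1-\rho p)+l(\rho\bar p+1/L-1)},
\]
where $C'$ does not depend on $H$ or $i$.
The exponent of $2$ is affine in $l$.
At $l=0$ it equals $j(1-\rho p)$, and at $l=j$ it equals $j(1/L-\rho(p-\bar p))$.
The first coefficient of $j$ is negative by the choice of $\rho$.
So is the second: if $p\le2$ then $\rho(p-1)>1-\rho>1/L$, and if $p\ge2$ then $\rho p/2>1/2\ge1/L$.
The double sum thus converges, and we fix $H$ so that $\P(\mathcal E)\ge1/2$ for every $i$.

Independently of $\mathcal E$, the excess of $f_i$ is positive with probability $\P(\xi>1)$.
If both events occur, $f_i$ is the unique maximizer, and it errs on $x(i,0)$.
So the second round of each stage contributes at least $\P(\xi>1)$ to the expected regret, and no round contributes negatively.
By~\eqref{eq:length}, $\En\reg_T\ge c'T$ for all $T\ge2$.
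\end{proof}

\subsection{Gaussian noise of larger variance}\label{app:scaled}

Let $\xi=\lambda G$, where $G$ is standard Gaussian and $\lambda\ge1$ may depend on $T$.
Take the sequence above for $L=2$ and noise $G$, and repeat every round $\kappa=\lceil\lambda^2\rceil$ times.
The average noise over a group of repetitions is Gaussian with variance at most one.
So the event $\mathcal E$, with thresholds multiplied by $\kappa$, still has probability at least $1/2$.
In each of rounds $2,\ldots,2\kappa$ of stage $i$, the excess of $f_i$ is distributed as $\lambda\sqrt k\,G-k$ for some $1\le k<2\kappa\le4\lambda^2$.
It is therefore positive with probability at least $\P(G>2)$.
These rounds make up a constant fraction of every prefix of length $T\ge2$.
Hence $\En\reg_T\ge cT$, with $c$ independent of $\lambda$.

\subsection{The price of heavy tails}\label{app:price}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
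Let $\alpha_0$ be the tail index.
If $\alpha_0>L/(L-1)$, Theorem~\ref{thm:main}(ii) applies.
Otherwise $1/\alpha_0\ge1-1/L$, and it suffices to prove a lower bound of $T^{1/\alpha_0-o(1)}$ for the class of the two constant functions.

Fix $\alpha>\alpha_0$, and choose $k\in\{\lfloor T^{1/\alpha}\rfloor,\lfloor T^{1/\alpha}\rfloor+1\}$ so that $T-k$ is even.
Let the labels alternate $+1,-1,\ldots$ for $T-k$ rounds, and equal $+1$ in the last $k$ rounds.
The best comparator has total reward $k$.
For $t\ge2$, the learner predicts the sign of $\sum_{s<t}(y_s+\xi_s)$.
By symmetry, its expected total reward in the alternating phase is at most $1$.

L\'evy's inequality for independent symmetric variables states that $\P(\max_s|\xi_s|>k)\le2\P(|\sum_s\xi_s|>k)$.
In each of the last $k$ rounds, the learner therefore errs with probability at least
\[
\P\Bigl(\sum_{s<t}\xi_s<-k\Bigr)\ge\frac14\,\P\Bigl(\max_{s\le T-k}|\xi_s|>k\Bigr).
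\]
Since $(T-k)\P(|\xi|>k)\to\infty$, this is at least $1/5$ for large $T$.
Thus $\En\reg_T\ge2k/5-1$.
As $\alpha>\alpha_0$ was arbitrary, the claim follows.
\end{proof}

\section{Proof for smooth covariates}\label{app:smooth}

We use the norm comparison of \citet[Lemma~B.2]{vbrs26}, which builds on \citet{brs24}.
Applied to the functions $(f-f')/2$, it says that for a class of VC dimension $d\ge1$, $\sigma$-smooth covariates, and $t\le T$,
\begin{equation}\label{eq:comparison}
\En\sup_{f,f'\in\cF}\sum_{s<t}\Bigl(p_s(f\ne f')-12\cdot\ind\{f(X_s)\ne f'(X_s)\}\Bigr)\lesssim d\log^3(2T/\sigma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may assume that $d\ge1$.
Choose $\alpha<4d/(4d-1)$ and $\beta$ such that $\xi$ is $(\alpha,\beta)$-heavy.
Let $\gamma$ and $C'$ be given by Proposition~\ref{prop:ties}(i) with $L=4d$.
Fix an integer $n$, and put $M=n^\gamma$ and $r=M+n^2$.
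In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $n,d,\sigma,\xi$ fixed.
Scores are computed with the independent noise of Lemma~\ref{lem:regret}.

Split the rounds into windows of length $n$, ignoring a final incomplete window.
For a window starting at $t_0$, let $V=V_{t_0}(r)$.
Call the window \emph{narrow} if any two members of $V$ disagree in at most $4d$ of its rounds.

\emph{Narrow windows contain few ties.}
Condition on all the data and on the noise before $t_0$, and suppose that the window is narrow.
The restriction of $V$ to the window's covariates has Littlestone dimension at most $4d$, since a learner can follow a fixed member and memorize its corrections.
Give each restricted function the largest score $S_{t_0}$ among its extensions in $V$.

With probability at least $1-\bar\omega/n$, the weights $\omega_s$ in the window sum to at most $n^2$.
In that case~\eqref{eq:drift} gives $V_t(M)\subseteq V$ throughout the window.
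Every tie at radius $M$ for $\cF$ is then one for the restricted class.
By Proposition~\ref{prop:ties}(i), the expected number of ties in the window is at most $C'n^{1-\gamma}+\bar\omega$.

\emph{Most windows are narrow.}
For each window, define
\[
\nu=\sum_{s<t_0}\frac{\mathrm dp_s}{\mathrm d\mu},\qquad U=\{x:\nu(x)\ge T^{3/4}\}.
\]
We first use the burn-in argument of \citet{xie23}.
At each $x$, the densities of all rounds whose window has $x\notin U$ sum to at most $T^{3/4}+n/\sigma$.
Integrating over $\mu$, we find that the expected number of windows with a covariate outside their set $U$ is $O(T^{3/4})$.

Now fix a window.
Let $\mathcal D$ be the family of sets $U\cap\{f\ne f'\}$ with $f,f'\in V$, and let $\delta=\sup_{D\in\mathcal D}\mu(D)$.
Two members of $V$ can disagree at $X_s$ only if $\gap_{t_0}(X_s)\le r$.
So~\eqref{eq:comparison} and Lemma~\ref{lem:past} give
\[
T^{3/4}\,\En\delta\le\En\sup_{f,f'\in V}\sum_{s<t_0}p_s(f\ne f')=O(\sqrt T).
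\]
Hence $\delta\le T^{-1/8}$ with probability $1-o(1)$.
Condition on the history and noise before $t_0$, and suppose that this bound holds.

Let $k=4d+1$, and let $\pi$ be the probability that $k$ independent draws from $\mu$ lie in a common member of $\mathcal D$.
To bound $\pi$, draw $m=\lfloor T^{1/4}\rfloor$ independent points from $\mu$.
Let $\Lambda$ be the largest number of them in one member of $\mathcal D$.
The family has at most $(m+1)^{2d}$ traces on $m$ points, and $m\delta\le\sqrt m$.
The Vapnik--Chervonenkis inequality gives
\[
\P(\Lambda>\sqrt m+u)\le8(m+1)^{2d}e^{-u^2/(32m)},
\]
so $\En\Lambda^k=O((m\log m)^{k/2})$.
Counting the $k$-subsets of the sample that lie in a member of $\mathcal D$ yields
\[
\binom mk\pi\le(m+1)^{2d}\,\En\Lambda^k,
\qquad\text{and so}\qquad
\pi=O\bigl(m^{-1/2}\log^{k/2}m\bigr)=o(1).
\]
By smoothness, the conditional joint law of any $k$ covariates of the window has density at most $\sigma^{-k}$ with respect to $\mu^{\otimes k}$.
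Thus some member of $\mathcal D$ contains the covariates of $k$ rounds of the window with probability at most $(n/\sigma)^k\pi=o(1)$.
If this does not happen and all covariates of the window lie in $U$, then the window is narrow.
These estimates are uniform over windows, so the expected number of windows that are not narrow is $o(T)$.

\emph{Conclusion.}
Lemma~\ref{lem:regret} now gives
\[
\frac{\En\reg_T}{T}\le2\bar\omega\Bigl(C'n^{-\gamma}+\frac{\bar\omega}{n}\Bigr)+2\tau(n^\gamma)+o(1),
\]
uniformly over the class, the base measure and the adversary.
Letting $T\to\infty$ and then $n\to\infty$ proves the theorem.
\end{proof}

\end{document}
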